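# Stirred After All: Surrogate Scores Along the Sampling Path Remove the Information Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative model can be steered toward an unavailable oracle reward by composing cheap surrogates. If the composition reads only the scores of the final sample, its error is at least the oracle variance those scores leave unexplained. Particle-based steering, however, scores a look-ahead prediction at every step. We ask what the floor becomes when the composition may read $N$ of these score vectors. For analytic surrogates that satisfy a rank condition at one point and have no Euclidean symmetry, it tends to zero for every bounded oracle and every tilt strength. One scalar surrogate can suffice in any dimension. We also find the sharp rate. The fluctuations of the scores reveal a hierarchy of derived surrogates, and an oracle that first appears at depth $\ell$ has floor $\Theta(N^{-1/(2^\ell-1)})$ under the best evaluation times. For $k$ generic surrogates in dimension $d$, the sample itself is recovered at a polynomial rate whose optimal exponent is $\Theta(\log(k+1)/\log d)$.

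## 1 Introduction

The reward that matters in an application is often too expensive to query during generation. Sargood et al. (2026) address this with MARTINI, which fits a composition of surrogates $\mathbf R=(R_1,\dots,R_k)$ to a small set of evaluations of the oracle $R^*$. They also identify its limit. No function of $\mathbf R$ predicts $R^*$ with mean squared error below $\bar v=\mathbb E\operatorname{Var}(R^*\mid\mathbf R)$, and a corresponding floor holds for the KL divergence from the oracle tilt. The remedy they point to is a more informative set of surrogates.

This limit concerns the scores of the finished sample. Feynman–Kac steering (Singhal et al., 2025), one of the methods used with MARTINI, also evaluates the surrogates on intermediate predictions. These scores guide resampling but cancel from the target distribution. This raises a question: *How much of the information floor remains if the composition may use the scores recorded along the sampling path?*

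**Present work.** Generically, none remains as the number of evaluations grows. The sampler's noise makes the scores fluctuate with covariances $\langle\nabla R_a,\nabla R_b\rangle$, which act as new surrogates. These fluctuate in turn, and so on. Each round roughly squares the number of surrogates and halves the exponent at which they can be estimated. Our contributions are as follows.

1. **Methods.** We construct explicit polynomials of the recorded scores that estimate every derived surrogate. They use no gradients, no access to the state, and no further oracle labels.
2. **Sharp rates.** We prove matching upper and lower bounds at every depth. The lower bound covers all compositions and all fixed choices of evaluation times (Theorem 1).
3. **Removing the floor.** We give a condition under which the floor vanishes for all oracles (Theorem 2). Generic surrogates meet it at depth $\log_2\frac{\log d}{\log(k+1)}+O(1)$ (Theorem 3).

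## 2 Background and Preliminaries

**Notation.** The data law on $\mathbb R^d$ is $p_1$, and $X\sim p_1$. The oracle takes values in an interval of length $\Delta$. At strength $\beta>0$, its tilt is $q^*\propto p_1e^{\beta R^*}$. We write $D$ for the spatial Jacobian, $v^{\otimes2}=vv^\top$, and $\mathrm{TV}$ for total variation distance. Unspecified constants may depend on the problem and the depth, but not on the evaluation times or their number.

### 2.1 Stochastic sampling and look-ahead scores

Divide the interpolant $x_t=\alpha_tx_1+\sigma_tx_0$ by $\alpha_t$ and index it by the noise level $s=\sigma_t^2/\alpha_t^2$. The exact reverse diffusion then generates, in order of decreasing $s$, the process
$$Z_s=X+B_s,$$
where $B$ is a standard Brownian motion independent of $X$. We denote its path law by $P$.

A look-ahead $\hat x(s,z)$, such as a denoiser or flow map, predicts the endpoint and satisfies $\hat x(0,z)=z$. The scores at level $s$ are $f(s,Z_s)$, where
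$$f(s,z):=\mathbf R(\hat x(s,z)),\qquad f(0,\cdot)=\mathbf R .$$

### 2.2 The terminal floor

A tilt by $g(\mathbf R(X))$ leaves the conditional law of $X$ given $\mathbf R(X)$ unchanged. Sargood et al. (2026, Proposition 1) deduce that the best such composition is $\beta^{-1}\log\mathbb E[e^{\beta R^*}\mid\mathbf R]$. Its divergence $\mathcal K_{\min}$ from the oracle tilt is positive whenever $\bar v>0$.

## 3 Method

### 3.1 Problem Setup

A *design* is a finite set $\mathsf S\subset[0,\infty)$ of noise levels. Its *trace* is $\mathbf r_{\mathsf S}=(f(s,Z_s))_{s\in\mathsf S}$. A composition $g$ of the trace defines a Feynman–Kac law $Q_g\propto e^{\beta g(\mathbf r_{\mathsf S})}P$, with endpoint marginal $q_g$. Steering with the oracle would give $Q^*\propto e^{\beta R^*(X)}P$. The two floors become
$$\bar v(\mathsf S):=\mathbb E\operatorname{Var}(R^*(X)\mid\mathbf r_{\mathsf S}),\qquad \mathcal K(\mathsf S):=\inf_g\mathrm{KL}(Q^*\|Q_g).$$
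For $\mathsf S=\{0\}$ these are exactly $\bar v$ and $\mathcal K_{\min}$.

Write $\bar v_N$ and $\mathcal K_N$ for the infima over designs with at most $N$ levels. A superscript $\mathrm u$ denotes the value on the uniform design $\{0,1/N,\dots,(N-1)/N\}$.

### 3.2 Derived Surrogates

For a smooth vector-valued function $F$, define
$$F^{[0]}:=F,\qquad F^{[j+1]}:=\Big(F,\ \big(\langle\nabla F^{[j]}_a,\nabla F^{[j]}_b\rangle\big)_{a\le b}\Big).$$
By induction, every component of $F^{[j]}$ is a component of $F^{[j+1]}$. We call $\mathbf R^{[j]}$ the *derived surrogates of depth $j$*, and write $E_j(x)$ for the span of their gradients at $x$. The same construction at each fixed $s$ defines $f^{[j]}$.

A point $x_0$ is *$\ell$-regular* if, for each $j<\ell$, the rank of $Df^{[j]}(s,z)$ is constant near $(0,x_0)$.

**Estimation.** Suppose $\hat F_0,\hat F_1,\hat F_2$ estimate $f^{[j]}$ on three consecutive windows of length $w$. Form
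$$W=\frac{(\hat F_2-\hat F_0)^{\otimes2}-(\hat F_1-\hat F_0)^{\otimes2}}{w}.\tag{1}$$
The estimation errors may be as large as the increments themselves. They contribute equally to the two terms in expectation, to leading order, so the subtraction cancels them. Averaging $W$ over consecutive triples estimates the next depth.

**Fitting and steering.** Traces for a labelled sample are obtained by adding Brownian noise to it. The estimated derived surrogates can then serve as additional inputs to the composition.

### 3.3 Theoretical Results

We study two questions: ***Q1.** How quickly does the floor fall with the number of evaluations?* ***Q2.** When does it vanish for every oracle?* All results use the assumptions of §A.1: a bounded oracle, a positive data density, and smooth surrogates and look-ahead.

> **Theorem 1 (Recovery Rate).** Fix $\ell\ge1$.
>
> (i) *(Upper bound.)* If $R^*=\phi\circ\mathbf R^{[\ell]}$ with $\phi$ Lipschitz, then
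> $$\bar v_N=O\big(N^{-1/(2^\ell-1)}\big),\qquad \bar v^{\mathrm u}_N=O\big(N^{-1/2^\ell}\big).$$
>
> (ii) *(Lower bound.)* If $R^*$ is $C^1$ near an $\ell$-regular point $x_0$ and $\nabla R^*(x_0)\notin E_{\ell-1}(x_0)$, then
> $$\bar v_N=\Omega\big(N^{-1/(2^\ell-1)}\big),\qquad \bar v^{\mathrm u}_N=\Omega\big(N^{-1/2^\ell}\big).$$
>
> (iii) *(Persistent floor.)* If the point in (ii) is also $(\ell+1)$-regular and $E_\ell(x_0)=E_{\ell-1}(x_0)$, then $\inf_N\bar v_N>0$.
>
> (iv) *(Steering.)* For every fixed $\beta>0$, parts (i)–(iii) hold with $\mathcal K$ in place of $\bar v$.

Parts (i) and (ii) answer **Q1**. The optimal exponents are $1,\frac13,\frac17,\frac1{15},\dots$, and the depth of the oracle selects one. Part (iii) shows that if the hierarchy stops growing before it captures the oracle's gradient, no number of evaluations removes the floor.

Part (iv) needs no small-$\beta$ limit, and its upper bounds also hold for $\mathrm{KL}(q^*\|q_g)$. The optimal composition has range at most $\Delta$. Rejection sampling therefore draws from $q_g$ in at most $e^{\beta\Delta}$ sampler runs on average, whatever the value of $N$.

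> **Theorem 2 (Vanishing Floor).** Let $\mathbf R$ be real analytic, with $E_\ell(x)=\mathbb R^d$ for some $x$ and some $\ell\ge1$. Let $G$ be the group of Euclidean isometries $\gamma$ with $\mathbf R\circ\gamma=\mathbf R$.
>
> (i) *(Steering.)* For every $G$-invariant oracle and every $\beta>0$, the floors $\bar v_N$, $\bar v_N^{\mathrm u}$, $\mathcal K_N$ and $\mathcal K_N^{\mathrm u}$ tend to zero.
>
> (ii) *(Recovering the sample.)* Suppose $G$ is trivial. For each $\epsilon>0$ there are $C$ and estimators $\hat X_N$, based on $N$ evaluations, such that for large $N$,
> $$\mathbb P\big(|\hat X_N-X|^2>CN^{-1/(2^\ell-1)}\big)\le\epsilon .$$
>
> (iii) *(Optimality.)* If $E_{\ell-1}(x_0)\ne\mathbb R^d$ at an $\ell$-regular point, there is $c>0$ such that, for large $N$, every such estimator satisfies
> $$\mathbb P\big(|\hat X_N-X|^2\ge cN^{-1/(2^\ell-1)}\big)\ge c .$$

This answers **Q2** with a rank computation at one point and the absence of symmetry. The oracle need not be continuous or correlated with any surrogate. It remains to determine how deep one must go.

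> **Theorem 3 (Generic Surrogates).** Let $d>k\ge1$ and $\Lambda=\log d/\log(k+1)$. Let $\ell=\ell(k,d)$ be the least depth at which some smooth $\mathbf R:\mathbb R^d\to\mathbb R^k$ has $E_\ell(x)=\mathbb R^d$ at some point.
>
> (i) *(Depth.)* $\ \log_2\Lambda<\ell<\log_2\Lambda+7$.
>
> (ii) *(Genericity.)* Fix any analytic $\mathbf R_0$ satisfying §A.1. For Lebesgue-almost every polynomial map $\mathbf p$ of degree at most $\ell+4$, the surrogates $\mathbf R_0+\mathbf p$ satisfy all hypotheses of Theorem 2 at depth $\ell$, with $G$ trivial.

For generic surrogates, the floor thus vanishes for every bounded oracle. The optimal exponent for recovering the sample lies between $1/(128\Lambda)$ and $2/\Lambda$, so it deteriorates only logarithmically with dimension. Supporting results and proofs are in §§A–B.

## 4 Examples

The first two examples use $p_1=\mathcal N(0,I)$ and its exact denoiser $\hat x(s,z)=z/(1+s)$. Each component of $f^{[j]}$ is then a power of $1+s$ times a component of $\mathbf R^{[j]}(z/(1+s))$. Regularity can therefore be checked on $\mathbf R$ alone.

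**A surrogate independent of the oracle.** On $\mathbb R^3$, take the single surrogate $R=x_1\cos x_3+x_2\sin x_3$. Put $T=x_2\cos x_3-x_1\sin x_3$ and $R^*=e^{-T^2}$. The variables $R$ and $T$ are independent, so no tilt by the final score changes the distribution of $R^*$. But $|\nabla R|^2=1+T^2$, and Theorem 1 gives $\mathcal K_N=\Theta(1/N)$.

The hierarchy stops at rank two, because $\langle\nabla R,\nabla T\rangle=-RT$ and $|\nabla T|^2=1+R^2$. By part (iii), the oracle $\tanh x_3$ keeps a positive floor.

**Every exponent occurs.** Let $R=x^\top Hx$, where $H$ is symmetric with distinct nonzero eigenvalues. The derived surrogates of depth $j$ are multiples of $x^\top H^ax$ for $1\le a\le2^j$. The vectors $Hx,\dots,H^dx$ are independent for almost every $x$. Hence, if $2\le p=2^\ell\le d$, the oracle $\tanh(x^\top H^px)$ has $\mathcal K_N=\Theta(N^{-1/(p-1)})$.

**Image dimensions.** The ImageNet setting of Sargood et al. has $k=4$ and $d=4096$. The recursions in the proof of Theorem 3 give $\ell(4,4096)\in\{3,4\}$. This is the generic depth; we have not checked their particular reward models.

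## 5 Related work

**Reward steering.** The terminal floors and the optimal composition are due to Sargood et al. (2026). Paes et al. (2026) study limits on alignment with proxy rewards. Singhal et al. (2025) allow history-dependent potentials, chosen so that their product is a terminal tilt. Other work analyzes the bias of look-ahead guidance (Dandapanthula and Boffi, 2026) or learns guidance schedules (Barthakur et al., 2026). We study what the intermediate scores reveal about a different reward.

**Volatility and filtering.** The closest mathematics is in high-frequency statistics. Depth one is spot covariance estimation, whose mean squared error $N^{-1/2}$ on a uniform grid is classical (Foster and Nelson, 1996; Aït-Sahalia and Jacod, 2014). Depth two contains leverage and volatility of volatility (Wang and Mykland, 2014; Vetter, 2015), and Hoffmann (2002) proves a related parametric lower bound. Equation (1) adapts the two-scale correction of Zhang et al. (2005). We know of no earlier matching rates at every depth, or of bounds relating depth to dimension.

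Treating quadratic variation as an additional observation is familiar in noise-free filtering (Joannides and LeGland, 1997). Our rank condition is analogous to that of Hermann and Krener (1977). The lower bound uses coupling by change of measure (Wang, 2011) and comparison with an Euler scheme (cf. Genon-Catalot and Larédo, 2014). Its new ingredient is a coupling that acts on a separate time scale at each depth while keeping every observed score identical.

## 6 Conclusion

The information floor depends on which evaluations a composition may read. Along a stochastic sampling path, generic surrogates determine the sample, and the cost of extracting this information is set by an integer depth.

Our results concern exact samplers and population-optimal compositions. We do not control the dimension dependence of the constants or the number of labels needed for fitting. The lower bounds apply to recovery error and path KL; the KL between endpoint marginals may be smaller.

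## References

- Y. Aït-Sahalia and J. Jacod. *High-Frequency Financial Econometrics*. Princeton University Press, 2014.
- A. Barthakur, M. Niepert and L. F. O. Chamon. Learned end-to-end guidance schedules for diffusion models. arXiv:2610.01502, 2026.
- S. Dandapanthula and N. M. Boffi. Are we really tilting? The mechanics of reward guidance in flow and diffusion models. arXiv:2606.02884, 2026.
- D. Foster and D. Nelson. Continuous record asymptotics for rolling sample variance estimators. *Econometrica*, 1996.
- V. Genon-Catalot and C. Larédo. Asymptotic equivalence of nonparametric diffusion and Euler scheme experiments. *Annals of Statistics*, 2014.
- R. Hermann and A. Krener. Nonlinear controllability and observability. *IEEE Transactions on Automatic Control*, 1977.
- M. Hoffmann. Rate of convergence for parametric estimation in a stochastic volatility model. *Stochastic Processes and their Applications*, 2002.
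- M. Joannides and F. LeGland. Nonlinear filtering with continuous time perfect observations and noninformative quadratic variation. *IEEE Conference on Decision and Control*, 1997.
- L. M. Paes, N. Mackraz, B.-J. Theobald and F. Danieli. Theoretical limits of language model alignment. arXiv:2605.07105, 2026.
- A. Sargood, O. Gallup, G. Maierhofer, N. Ghenassia, P. Duckworth, K. Sinkovics and A. J. Bose. Steered not stirred: Effective reward tilting using surrogate reward mixing. arXiv:2610.25502, 2026.
- R. Singhal et al. A general framework for inference-time scaling and steering of diffusion models. arXiv:2501.06848, 2025.
- M. Vetter. Estimation of integrated volatility of volatility with applications to goodness-of-fit testing. *Bernoulli*, 2015.
- C. D. Wang and P. Mykland. The estimation of leverage effect with high-frequency data. *Journal of the American Statistical Association*, 2014.
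- F.-Y. Wang. Harnack inequality for SDE with multiplicative noise and extension to Neumann semigroup on nonconvex manifolds. *Annals of Probability*, 2011.
- L. Zhang, P. Mykland and Y. Aït-Sahalia. A tale of two time scales. *Journal of the American Statistical Association*, 2005.

## A Additional theoretical results

### A.1 Assumptions

**Assumption A.1 (Data and oracle).** The law $p_1$ has a positive continuous density and finite moments of all orders. The oracle is Borel, with values in an interval of length $\Delta<\infty$.

**Assumption A.2 (Smooth scores).** The surrogates are $C^\infty$. The look-ahead is $C^\infty$ on $[0,\infty)\times\mathbb R^d$, with $\hat x(0,z)=z$. Both maps, and each of their derivatives, grow at most polynomially in space, uniformly over $s\in[0,1]$.

For example, the exact denoiser of any finite mixture of nondegenerate Gaussians qualifies.

### A.2 Supporting results

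> **Proposition 1 (Recovery controls steering).** For every design and every $\beta>0$, the infimum $\mathcal K(\mathsf S)$ is attained at $g=\beta^{-1}\log\mathbb E[e^{\beta R^*}\mid\mathbf r_{\mathsf S}]$. This composition satisfies $\mathrm{KL}(q^*\|q_g)\le\mathcal K(\mathsf S)$, and
> $$\tfrac12\beta^2e^{-2\beta\Delta}\,\bar v(\mathsf S)\le\mathcal K(\mathsf S)\le\tfrac12\beta^2e^{2\beta\Delta}\,\bar v(\mathsf S).$$

> **Lemma 1 (Estimating derived surrogates).** Fix $j\ge0$ and $\lambda_0\in(0,1]$. Let $n\ge3^j$ be an integer and $h=\lambda n^{-2^j}$, with $\lambda\in[\lambda_0,1]$. There is a polynomial map $\Pi_{j,n}$ of the scores at the levels $ih$, $0\le i<3^jn^{2^j-1}$, such that
> $$\mathbb E\,|\Pi_{j,n}-\mathbf R^{[j]}(X)|^2\le C/n .$$
> Its coefficients depend only on $j,n,h,k$.

Let $P_x^{\mathsf S}$ be the law of the trace given $X=x$.

> **Lemma 2 (Indistinguishable samples).** Let $x_0$ be $\ell$-regular, with $E_{\ell-1}(x_0)\ne\mathbb R^d$. There is a chart $\psi=(\psi^0,\dots,\psi^\ell)$ near $x_0$, split into blocks, such that the gradients of blocks $0,\dots,\ell-1$ span $E_{\ell-1}(x_0)$ at $x_0$. There are also $\kappa,\tau_0>0$ and a neighborhood $\mathcal U$ of $\psi(x_0)$ with the following property. If $0<\tau\le\tau_0$ and
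> $$|\mathsf S\cap[0,\tau]|\le2\tau^{1-2^\ell},\tag{2}$$
> then for all $u\in\mathcal U$ and all unit vectors $e$ in block $\ell$,
> $$\mathrm{TV}\Big(P^{\mathsf S}_{\psi^{-1}(u)},\,P^{\mathsf S}_{\psi^{-1}(u+\sqrt{\kappa\tau}\,e)}\Big)\le\frac12 .$$
> If $\ell=1$, $x_0$ is $2$-regular and $E_1(x_0)=E_0(x_0)$, condition (2) is unnecessary.

## B Proofs

We prove the supporting results first and then the three theorems.

### Proposition 1 (recovery controls steering)

The first step is the argument of Sargood et al., applied on path space. Put $\omega=dQ^*/dP$, $\bar\omega=\mathbb E[\omega\mid\mathbf r_{\mathsf S}]$ and $\omega_g=dQ_g/dP$. Then
$$\mathrm{KL}(Q^*\|Q_g)=\mathbb E[\omega\log\omega-\bar\omega\log\bar\omega]+\mathbb E[\bar\omega\log(\bar\omega/\omega_g)].$$
The last term is nonnegative and vanishes for the stated $g$. The endpoint bound follows by data processing.

Let $a\le1\le b$ be the essential bounds of $\omega$, so $b/a\le e^{\beta\Delta}$. Taylor expansion of $y\log y$ at $\bar\omega$ puts the first term between $1/(2b)$ and $1/(2a)$ times $\mathbb E\operatorname{Var}(\omega\mid\mathbf r_{\mathsf S})$.

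The derivative of $\omega$ with respect to $R^*$ lies in $[\beta a,\beta b]$. This expected variance therefore lies between $\beta^2a^2\bar v(\mathsf S)$ and $\beta^2b^2\bar v(\mathsf S)$. Finally, $a^2/b\ge e^{-2\beta\Delta}$ and $b^2/a\le e^{2\beta\Delta}$. $\square$

### Lemma 1 (estimating derived surrogates)

We prove a stronger statement for every starting point $(s,z)$, using the scores $f(s+ih,z+B_{ih})$. All windows considered lie in $[0,1]$.

For random fields smooth in $(s,z)$, write $H_n=\mathcal O(\epsilon_n)$ if, for each $p<\infty$ and each multi-index $\alpha$ (including zero), there is $C$ such that
$$\|\partial^\alpha_{s,z}H_n(s,z)\|_{L^p}\le C\epsilon_n(1+|z|)^C$$
uniformly in $n,\lambda,s,z$. We use three rules.

- **(a)** Orders multiply under products, by the Leibniz rule and Hölder's inequality.
- **(b)** If $H_n=\mathcal O(\epsilon_n)$ is independent of $B_t$ and $t\le1$, then $H_n(s+t,z+B_t)-H_n(s,z)=\mathcal O(\sqrt t\,\epsilon_n)$. To see this, condition on $B_t$ and integrate the derivative along the segment.
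- **(c)** An average of $n$ martingale differences, each uniformly $\mathcal O(1)$, is $\mathcal O(n^{-1/2})$. Their derivatives are again martingale differences, so Burkholder's inequality applies to each.

We show by induction on $j$ that
$$\Pi_{j,n}=f^{[j]}(s,z)+\mathcal O(n^{-1/2}).\tag{3}$$
For $j=0$, take the score $f(s,z)$ itself.

Assume (3) at depth $j$. Put $F=f^{[j]}$ and $h=\lambda n^{-2^{j+1}}$. The estimator $\Pi_{j,n^2}$ uses this mesh and occupies a window of length $w=3^j\lambda/n^2$. Its error is $\varepsilon(s,z,\omega)=\mathcal O(1/n)$, where $\omega$ denotes the Brownian increments in the window.

Apply it to three consecutive windows, whose increments $\omega_0,\omega_1,\omega_2$ are independent and identically distributed. Set
$$a_i=DF(s,z)(B_{(i+1)w}-B_{iw}),\qquad\varepsilon_i=\varepsilon(s,z,\omega_i).$$
Both are $\mathcal O(1/n)$. Taylor's formula for $F$ and rule (b) for $\varepsilon$ give
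$$\hat F_i=F(s,z)+\sum_{m<i}a_m+\varepsilon_i+\mathcal O(n^{-2}).$$
By (a), the statistic (1) equals $W_0+\mathcal O(1/n)$, where
$$W_0=w^{-1}\big[(a_0-\varepsilon_0+a_1+\varepsilon_2)^{\otimes2}-(a_0-\varepsilon_0+\varepsilon_1)^{\otimes2}\big]=\mathcal O(1).$$
The vectors $a_0-\varepsilon_0+\varepsilon_2$ and $a_0-\varepsilon_0+\varepsilon_1$ have the same law. The vector $a_1$ is centered and independent of the first. Hence
$$\mathbb EW_0=w^{-1}\mathbb E\,a_1^{\otimes2}=\Gamma(s,z),\qquad\text{where }\Gamma:=DF\,DF^\top .$$

Now average $W$ over $n$ consecutive triples. The $m$th term is the sum of $\Gamma(s+3mw,z+B_{3mw})$, an $\mathcal O(1)$ martingale difference, and an $\mathcal O(1/n)$ remainder. Since $3nw=O(1/n)$, rules (b) and (c) show that the average is $\Gamma(s,z)+\mathcal O(n^{-1/2})$.

Together with the first score, this average defines $\Pi_{j+1,n}$. It uses $3n\cdot3^j(n^2)^{2^j-1}=3^{j+1}n^{2^{j+1}-1}$ levels, as required. To finish, take $(s,z)=(0,X)$ in (3) and use the moments of $p_1$. $\square$

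### Lemma 2 (indistinguishable samples)

**Step 1: coordinates with triangular noise.** For $j<\ell$, successively choose a block $U^j$ of components of $f^{[j]}$ so that the gradients of $U^0,\dots,U^j$ at $(0,x_0)$ form a basis of $E_j(x_0)$. Empty blocks are allowed. Complete these with a nonempty block $U^\ell$ of linear functions, obtaining local coordinates $\Psi_s=(U^0,\dots,U^\ell)(s,\cdot)$. Put $\psi=\Psi_0$.

Use a spatial cutoff to make $\Psi_s$ equal to the affine approximation of $\psi$ at $x_0$ outside a small ball, leaving it unchanged near $x_0$. Take the ball small and then $s$ small. The maps $\Psi_s$ are then global diffeomorphisms with bounded derivatives of every positive order, and
$$\|D\Psi_s(z)^{-1}D\Psi_{s'}(z')-I\|\le\tfrac12\quad\text{for all small }s,s'\text{ and all }z,z'.\tag{4}$$

By regularity, near $(0,x_0)$ the gradients of $f^{[j]}$ lie in the span of those of $U^0,\dots,U^j$, for $j<\ell$. Choose a small closed cube $\mathcal Q$ centered at $\psi(x_0)$. For small $s$ and $u\in\mathcal Q$, the vector $f^{[j]}(s,\Psi_s^{-1}(u))$ then depends only on $s,u^0,\dots,u^j$.

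Let $a(s,u)=(D\Psi_sD\Psi_s^\top)(\Psi_s^{-1}(u))$. On $\mathcal Q$, let $\sigma$ be its lower triangular Cholesky factor. Block row $\sigma^j$ is determined by the Gram matrix of $U^0,\dots,U^j$. For $j<\ell$, the entries of that matrix are components of $f^{[j+1]}$.

Extend $\sigma$ to all $u$ by clamping each coordinate to $\mathcal Q$. It is bounded, its diagonal is bounded away from zero, and for some $L$,
$$\|\sigma^j(s,u)-\sigma^j(s,u')\|_F^2\le L\sum_{m\le\min(j+1,\ell)}|u^m-u'^m|^2 .\tag{5}$$

**Step 2: reduction to a Gaussian chain.** Take any grid $0=s_0<\dots<s_n=\tau$ containing $\mathsf S\cap[0,\tau]$, and put $h_i=s_i-s_{i-1}$. With independent standard Gaussian vectors $\xi_i$, let $M_u$ be the law of
$$V_0=u,\qquad V_i=V_{i-1}+\sqrt{h_i}\,\sigma(s_{i-1},V_{i-1})\,\xi_i .$$
We compare this with the true chain $\tilde V_i=\Psi_{s_i}(\psi^{-1}(u)+B_{s_i})$.

A true step of length $h$ from $(s,z)$, after affine normalization, is
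$$h^{-1/2}D\Psi_s(z)^{-1}\big[\Psi_{s+h}(z+\sqrt h\,\xi)-\Psi_s(z)\big]=\xi+\rho(\xi).$$
Taylor's formula and (4) give $|\rho|\le C\sqrt h(1+|\xi|^2)$ and $\|D\rho\|\le\min\{\frac12,C\sqrt h(1+|\xi|)\}$. By change of variables and Gaussian integration by parts, the KL divergence of this step from $\mathcal N(0,I)$ is
$$\mathbb E\big[\tfrac12|\rho|^2+\operatorname{tr}D\rho-\log\det(I+D\rho)\big]\le Ch .$$
Summing over steps, $\tilde V$ has divergence at most $C\tau$ from the chain with centered Gaussian steps of covariance $h_ia$.

That chain has the same transitions as $V$ inside $\mathcal Q$. If $u$ lies in the concentric cube of half the size, Doob's inequality bounds the probability that $V$ leaves $\mathcal Q$ by $C\tau$. Pinsker's inequality now gives $\mathrm{TV}(\operatorname{Law}(\tilde V),M_u)\le C\sqrt\tau$, uniformly over grids.

While the chain stays in $\mathcal Q$, the scores up to level $\tau$ are functions of its block $0$. The remaining scores are functions of its last state and independent Brownian increments. There is therefore a single Markov kernel, independent of $u$, that maps
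$$\big((V_i^0)_{i\le n},\,V_n\big)\tag{6}$$
to a trace whose law is within $C\sqrt\tau$ of $P^{\mathsf S}_{\psi^{-1}(u)}$ in total variation.

**Step 3: a coupling on $\ell$ time scales.** For $1\le j\le\ell$, define
$$\eta=\tau^{2^\ell-1},\qquad\mu_j=\tau^{-2^{\ell-j}},\qquad b_j=\frac{\kappa}{\tau\mu_j^2},\qquad A=2+L\ell .$$
Then $\mu_j\ge1/\tau$, $b_1=\kappa\eta$, $b_\ell=\kappa\tau$, and $b_{j+1}=\mu_jb_j$ for $j<\ell$.

Form the grid from $\mathsf S\cap[0,\tau)$, the endpoint $\tau$, and the levels $\tau(1-(1-\eta)^m)$ for $0\le m\le m_*$. Choose $m_*$ so that the last of these auxiliary levels exceeds every point of $\mathsf S\cap[0,\tau)$. With $\theta_i=1-s_i/\tau$, the construction and (2) give, respectively,
$$h_i\le\eta\tau\theta_{i-1}\quad(i<n),\qquad\sum_{i<n}\theta_i^2\le3/\eta .\tag{7}$$

Let $V\sim M_u$. Define $V'_i=V_i+Y_i$, where $Y_0=\sqrt{\kappa\tau}\,e$, $Y_n=0$, and $Y_i^0=0$ for all $i$. For $0<i<n$ and $j\ge1$, set
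$$Y_i^j=\Big(1-\frac{A\mu_jh_i}{\theta_{i-1}}\Big)Y^j_{i-1}+\sqrt{h_i}\,\big[\sigma^j(s_{i-1},V'_{i-1})-\sigma^j(s_{i-1},V_{i-1})\big]\xi_i .$$
The two chains have exactly the same statistic (6).

We claim that
$$\mathbb E|Y_i^j|^2\le b_j\theta_i^2 .\tag{8}$$
This holds at $i=0$ and $i=n$. For $0<i<n$ and small $\tau$, (7) gives $A\mu_jh_i/\theta_{i-1}\le A\tau^{2^{\ell-1}}\le1$. Using (5) and the induction hypothesis,
$$\begin{aligned}
\mathbb E|Y_i^j|^2&\le b_j\theta_{i-1}^2\Big(1-\frac{A\mu_jh_i}{\theta_{i-1}}+L\ell\mu_jh_i\Big)\\
&\le b_j\theta_{i-1}^2\Big(1-\frac{2h_i}{\tau\theta_{i-1}}\Big)\le b_j\theta_i^2 .
\end{aligned}$$

**Step 4: the cost of the coupling.** Put $u'=u+\sqrt{\kappa\tau}\,e$. We bound the divergence of $\operatorname{Law}(V')$ from $M_{u'}$. For uniformly bounded matrices $\sigma_1,\sigma_2$ with uniformly bounded inverses, the Gaussian KL formula gives
$$\mathrm{KL}\big(\mathcal N(v,h\sigma_1\sigma_1^\top)\,\|\,\mathcal N(0,h\sigma_2\sigma_2^\top)\big)\le C\big(\|\sigma_1-\sigma_2\|_F^2+|v|^2/h\big).$$

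Let $i<n$ and condition on $\xi_1,\dots,\xi_{i-1}$. The increment of $V'$ is Gaussian. Its mean is zero in block $0$ and $-A\mu_jh_iY_{i-1}^j/\theta_{i-1}$ in block $j\ge1$.

Its noise matrix agrees with $\sigma(s_{i-1},V'_{i-1})$ except in block row $0$, where it is evaluated at $V_{i-1}$. This matrix is still triangular with diagonal bounded away from zero. By (5), the squared discrepancy is at most $L|Y_{i-1}^1|^2$.

By (7) and (8), the expected divergences of these steps sum to at most
$$C\sum_{0<i<n}\Big(b_1\theta_{i-1}^2+h_i\sum_{j=1}^\ell A^2\mu_j^2b_j\Big)\le C\kappa\,(3+\ell A^2).\tag{9}$$
The last step has length $h_n=\tau\theta_{n-1}\le1$ and costs at most $C\,\mathbb E|Y_{n-1}|^2/h_n\le C\ell\kappa$.

The chain rule and convexity of KL give $\mathrm{KL}(\operatorname{Law}(V')\|M_{u'})\le C'\kappa$. Since $V$ and $V'$ share (6), Pinsker's inequality and Step 2 yield
$$\mathrm{TV}\big(P^{\mathsf S}_{\psi^{-1}(u)},P^{\mathsf S}_{\psi^{-1}(u')}\big)\le C''(\sqrt\kappa+\sqrt\tau).$$
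Take $\mathcal U$ to be the cube concentric with $\mathcal Q$ and a quarter of its size, and choose $\kappa,\tau_0$ small.

Under the hypotheses of the lemma's last sentence, $f^{[1]}$, and hence $\sigma^0$, depends only on $(s,u^0)$ in a small cube. The discrepancy in block row $0$ then vanishes, and so does the term $b_1\theta_{i-1}^2$ in (9). That term was the only one for which (2) was needed. $\square$

### Proof of Theorem 1

*(i).* Use the predictor $\phi(\Pi_{\ell,n})$, whose mean squared error is $O(1/n)$ by Lemma 1. For a free design, take $\lambda=1$ and $n=\lfloor(N/3^\ell)^{1/(2^\ell-1)}\rfloor$.

For the uniform design, take $n=\lfloor N^{1/2^\ell}\rfloor$ and $\lambda=n^{2^\ell}/N\in[2^{-2^\ell},1]$. Then $h=1/N$, and all required levels belong to the design once $n\ge3^\ell$.

*(ii).* Put $r=R^*\circ\psi^{-1}$. The gradient hypothesis gives a unit vector $e$ in block $\ell$ with $\partial_er(\psi(x_0))\ne0$. For $u'=u+\sqrt{\kappa\tau}\,e$, we have $|r(u')-r(u)|^2\ge c\tau$ for all small $\tau$ and all $u$ in a fixed small cube.

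If (2) holds, Lemma 2 implies that every predictor $g$ satisfies
$$\mathbb E_u(g-r(u))^2+\mathbb E_{u'}(g-r(u'))^2\ge\tfrac12|r(u')-r(u)|^2(1-\mathrm{TV})\ge c\tau/4 .$$
The density of $\psi(X)$ is bounded below near $\psi(x_0)$. Integrating over the cube therefore gives $\bar v(\mathsf S)\ge c'\tau$.

Every design of size at most $N$ satisfies (2) with $\tau=N^{-1/(2^\ell-1)}$. The uniform design has at most $1+N\tau$ levels in $[0,\tau]$, so it satisfies (2) with $\tau=N^{-1/2^\ell}$.

*(iii).* Replace $f$ by $f^{[\ell-1]}$, which can only make the trace more informative. The proof of Lemma 2 uses only smoothness and the rank conditions, so its last sentence applies to this score function. The argument for (ii) then works with one fixed $\tau>0$ for all designs.

*(iv).* Apply Proposition 1. $\square$

### Proof of Theorem 2

By analyticity, the open set $\Omega=\{x:E_\ell(x)=\mathbb R^d\}$ has full measure. We first find a Borel set $\Omega_0\subset\Omega$ of full measure such that
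$$x\in\Omega_0,\quad\mathbf R^{[\ell+1]}(x')=\mathbf R^{[\ell+1]}(x)\quad\Longrightarrow\quad x'\in Gx .\tag{10}$$

Suppose $x\in\Omega$ and $\mathbf R^{[\ell+1]}(x')=\mathbf R^{[\ell+1]}(x)$. Choose $d$ components $U$ of $\mathbf R^{[\ell]}$ with independent gradients at $x$. Their Gram matrix is the same at $x'$, so they are local coordinates there too.

Choose rational balls $O\ni x$ and $O'\ni x'$ on which $U$ is a chart, with $U(O)\subset U(O')$. The map $\gamma=(U|_{O'})^{-1}\circ U$ is analytic on $O$ and sends $x$ to $x'$. Only countably many such maps arise. For each one, $\mathbf R^{[\ell+1]}\circ\gamma-\mathbf R^{[\ell+1]}$ either vanishes identically or has a null zero set. Remove all these null sets from $\Omega$ to obtain $\Omega_0$.

If the difference vanishes identically, then on $O$,
$$(DU\circ\gamma)\,D\gamma=DU,\qquad(DU\,DU^\top)\circ\gamma=DU\,DU^\top .$$
These identities give $D\gamma\,D\gamma^\top=I$, so $\gamma$ is the restriction of a Euclidean isometry. It preserves $\mathbf R$ on $O$, hence everywhere by analyticity. This proves (10).

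*(i).* By Lusin's theorem, choose a compact $K\subset\Omega_0$ with $p_1(K)\ge1-\epsilon$ on which $R^*$ is continuous. By (10) and compactness, $R^*=\phi\circ\mathbf R^{[\ell+1]}$ on $K$ for a continuous $\phi$. Extend $\phi$ by Tietze's theorem, keeping its values in the oracle's range interval.

Lemma 1 and bounded convergence, applied to $\phi(\Pi_{\ell+1,n})$, give $\limsup_N\bar v_N^{\mathrm u}\le\Delta^2\epsilon$. Now let $\epsilon\to0$, and use $\bar v_N\le\bar v^{\mathrm u}_N$ and Proposition 1.

*(ii).* Choose a compact $K\subset\Omega_0$ with $p_1(K)\ge1-\epsilon/3$. On $K$, the map $\mathbf R^{[\ell+1]}$ is injective and $\mathbf R^{[\ell]}$ has injective derivative. By compactness there are $\delta,C>0$ such that, for $x,x'\in K$,
$$|\mathbf R^{[\ell+1]}(x)-\mathbf R^{[\ell+1]}(x')|\le2\delta\quad\Longrightarrow\quad|x-x'|\le C\,|\mathbf R^{[\ell]}(x)-\mathbf R^{[\ell]}(x')| .$$

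Spend half of the evaluations on the estimator $\Pi$ of $\mathbf R^{[\ell]}(X)$ from Lemma 1, and half on the estimator $\Pi'$ of $\mathbf R^{[\ell+1]}(X)$. Among $x'\in K$ with $|\mathbf R^{[\ell+1]}(x')-\Pi'|\le\delta$, let $\hat X_N$ be the lexicographically first minimizer of $|\mathbf R^{[\ell]}(x')-\Pi|$. If there is no such point, output zero.

For large $N$, the point $X$ is feasible with probability at least $1-2\epsilon/3$. In that event, $|\hat X_N-X|\le2C|\Pi-\mathbf R^{[\ell]}(X)|$. Markov's inequality completes the bound.

*(iii).* Apply Lemma 2 with $\tau=N^{-1/(2^\ell-1)}$. Its two starting points are at distance at least $2c\sqrt\tau$. For any estimator, the two conditional probabilities of an error of at least $c\sqrt\tau$ therefore sum to at least $1/2$. Integrate over $u$ as in the proof of Theorem 1(ii). $\square$

### Proof of Theorem 3

*(i), lower bound.* The number $m_j$ of components of $\mathbf R^{[j]}$ satisfies $m_0=k$ and $m_{j+1}=k+m_j(m_j+1)/2$. Hence $m_{j+1}+1\le(m_j+1)^2$. Full rank requires $d\le m_\ell<(k+1)^{2^\ell}$, which gives $2^\ell>\Lambda$.

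*(i), upper bound.* For $d\le k$ we have $\ell(k,d)=0$. We prove that for $d>k$,
$$\ell(k,d)\le1+\ell\big(\tfrac{k(k+1)}2,\,d-k\big),\qquad\ell(1,d)\le3+\ell(2,d-1).\tag{11}$$
The question is local, so it suffices to construct surrogates near the origin. Adding constants to surrogates does not change any $E_j$.

Write points as $(x,y)\in\mathbb R^k\times\mathbb R^{d-k}$. If two functions are even in $x$, so is the inner product of their gradients. Their $x$-derivatives vanish on $\{x=0\}$. For even functions, forming derived surrogates therefore commutes with restriction to $\{x=0\}$.

For the first inequality, take $k(k+1)/2$ functions of $y$ that attain full rank at $y=0$ at the least possible depth. After adding constants, arrange them as a symmetric matrix $S(y)$ that is positive definite near zero. Set
$$\mathbf R(x,y)=S(y)^{1/2}x .$$
Its Gram matrix is even in $x$ and equals $S(y)$ on $\{x=0\}$. At the origin, the derived surrogates of this Gram matrix supply all $y$-directions, and $\mathbf R$ supplies all $x$-directions. This costs one additional level of depth.

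For the second inequality, take $R=xa(y)+x^3b(y)$, which is odd in $x$. The derived surrogates
$$F_1=|\nabla R|^2,\qquad F_2=\big\langle\nabla R,\nabla\langle\nabla R,\nabla F_1\rangle\big\rangle$$
are even and have depth at most three. On $\{x=0\}$ they equal $a^2$ and $12a^3b+4a^2|\nabla a|^2$. By choosing $a>0$ and $b$, we can make these any two prescribed functions with the first positive. The same argument then applies.

Let $k_0=\max(k,3)$ and $k_{j+1}=k_j(k_j+1)/2$. Since $k_0/2\ge(k_0+1)^{1/4}$,
$$k_j\ge2(k_0/2)^{2^j}\ge(k+1)^{2^{j-2}} .$$
This is at least $d$ for $j=\lceil\log_2\Lambda\rceil+2$. By (11), at most four levels take us from $k$ surrogates to $k_0$, and $j$ further levels give full rank. Thus $\ell\le j+4<\log_2\Lambda+7$.

*(ii).* For $j\le\ell$, let $r_j$ be the largest rank of $D\mathbf R^{[j]}(0)$ over all smooth surrogates. The entries of this matrix are polynomials in the Taylor coefficients of $\mathbf R$ of order at most $j+1$. Hence $\mathbf R_0+\mathbf p$ attains every $r_j$ at the origin unless $\mathbf p$ lies in a proper algebraic set.

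Rank is lower semicontinuous, and no map $f(s,\cdot)$ can exceed $r_j$ at any point. The origin is therefore $\ell$-regular. Also $r_{\ell-1}<r_\ell=d$, by the definition of $\ell$.

It remains to exclude symmetries. Any isometry other than the identity moves some rational point. Fix such a point $x$, and consider pairs $(\gamma,\mathbf p)$ with $\gamma x\ne x$ for which $(\mathbf R_0+\mathbf p)\circ\gamma$ and $\mathbf R_0+\mathbf p$ agree to second order at $x$.

Polynomials of degree $5\le\ell+4$ prescribe second-order Taylor coefficients independently at two distinct points. These pairs thus form a submanifold of codimension $k(d+1)(d+2)/2$. This exceeds the dimension $d(d+1)/2$ of the isometry group, so the projection of the submanifold to the space of $\mathbf p$ is null. A countable union over $x$ completes the proof. $\square$
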